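# A threshold theorem for simultaneous tomography of quantum states and SPAM noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown quantum state and an unknown detector can be learned together only up to a gauge transformation. Existing ways to remove this ambiguity rely on a trusted resource or an exact structural assumption, such as a probe state, known purity or independence. We show that the usual locality assumption of fault tolerance is enough. Suppose that any $k$ of the $n$ readouts fail together with probability at most $p^k$, with otherwise arbitrary correlations, and that gates have unknown errors of strength $\gamma$. Nothing is assumed about the state. For $p<1/2$, we prove that the best attainable accuracy for a Pauli expectation value of weight $w$ is of order $\min\{1,\,w\gamma+(2p)^n\}$. For $p\ge1/2$, an ambiguity of order one remains. Below threshold, our protocol uses no calibration and no clean qubit, and its number of shots is polynomial in the inverse accuracy and independent of $n$. It yields classical shadows that recover all local marginals from $O(\log n)$ shots. With ideal gates it also yields the coefficients of the detector and of an unknown channel. Finally, we characterize the cost of fixing the gauge under every convex prior on readout errors.

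## 1. Introduction

Improving a quantum processor requires knowing which component causes an observed error. This is especially hard for state preparation and measurement (SPAM), because each is normally used to test the other. Noise can be moved between them without changing any observed probability [1, 2].

Jayakumar, Chessa, Coffrin, Lokhov, Vuffray and Misra [1] characterized this obstruction for an unknown state, an unknown stochastic readout matrix and ideal gates. They proved that one gauge parameter survives and listed priors that fix it, including block-independent noise, known purity and a probe state. Their sample bounds are exponential in the number of qubits. They asked for an analogue of classical shadows [3] and for an extension to unknown channels.

Other approaches also need something to be trusted. Twirled readout mitigation and robust shadows calibrate on a known state [4, 5]. Related methods assume known noise [6] or known symmetry values [7]. Lin et al. use an independently prepared ancilla [8], and algorithmic cooling uses several [9]. Repetition-code readout needs initialized ancillas [10, 11]. Recent methods use extra energy levels [12] or symmetries of the physical noise [13]. The self-calibrating shadows of Ref. [14] treat gate noise and leave readout noise to a separate procedure. Noisy entangling gates create further gauge freedoms [15, 16].

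This work replaces those assumptions by the inequalities that define local stochastic noise [17]. The main contribution is a threshold theorem. Below $p=1/2$, preparation can be separated from measurement down to the scale of the gate error, however the readout errors are correlated. No protocol does better by more than a factor depending only on $p$. The protocol borrows other qubits of the same unknown state, which may be maximally mixed or entangled with the target. Running it in parallel gives classical shadows with no trusted component. Under this noise assumption, we thereby answer both questions of Ref. [1].

Several ingredients have precedents. We use readout twirling [4], character twirling [18], signed sampling of circuits [19] and expansions over fault sets [20]. For independent identical flips, our simplest weights reduce to the binomial weights of Neumann-series mitigation [21]. Parities of repeated measurements have been used to amplify readout noise [22], and maximally mixed ancillas appear in virtual channel purification [23]. The new steps are to realize inclusion–exclusion over correlated failures using qubits in an unknown state, and to prove that the resulting large signed weights do not amplify gate errors.

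The paper is organized as follows.

- Section 2 defines the model and states the threshold theorem.
- Section 3 gives the algorithm and applies it to shadows, detectors and channels.
- Section 4 treats arbitrary convex priors and the optimal number of shots.
- Section 5 discusses limitations. The proofs are in the appendices.

## 2. Problem statement, setting, and notation

### 2.1 The device

Each shot starts from one copy of an unknown $n$-qubit state $\rho$. The experimenter applies a circuit of one- and two-qubit gates and reads all qubits. As in Ref. [1], the computational-basis outcome $x$ passes through a stochastic matrix. The reported string is $y=x+e$, with addition modulo two.

To allow correlated faults, let $\xi$ be a hidden random variable, drawn afresh in each shot and independently of the circuit. Given $\xi$:

- The detector is a stochastic matrix $A_\xi(y|x)$.
- The gate requested at a location $v$ is replaced by a channel on the same qubits. This channel may depend on the requested gate, and it differs from that gate by at most $\gamma_v(\xi)$ in diamond norm.

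For a set $S$ of qubits, put
$$p_S(\xi)=\max_x\Pr\,(e_i=1\text{ for all }i\in S\mid x,\xi).$$

**Condition 1 (Local noise).** There are known bounds $p>0$ and $0\le\gamma\le2$ such that, for every set $S$ of qubits and every set $F$ of gate locations in a circuit,
$$\mathbb E_\xi\Big[p_S(\xi)\prod_{v\in F}\gamma_v(\xi)\Big]\le p^{|S|}\gamma^{|F|}.$$

With constant $\xi$, this covers coherent, gate-dependent errors together with asymmetric, correlated readout errors and cross-talk. With random $\xi$, it also covers stochastic gate faults that are correlated with one another and with the readout. No gate is trusted, including the Pauli gates used for twirling.

### 2.2 Fourier notation

For a set $T$ of qubits, let $\chi_T(e)=(-1)^{\sum_{i\in T}e_i}$. We expand real functions as $g=\sum_T\hat g(T)\chi_T$ and define
$$\Lambda(g)=\sum_{T\neq\emptyset}|\hat g(T)|,\qquad g_Q=\sum_{T\cap Q=\emptyset}\hat g(T)\chi_T .$$
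Thus $g_Q$ is the average of $g$ over uniformly random values of the bits in $Q$.

The average detector is $A=\mathbb E_\xi A_\xi$. Its *flip distribution* is $q(e)=2^{-n}\sum_xA(x+e|x)$.

### 2.3 Identifiability

The gauge of Ref. [1] trades white noise in the state for a chance that the detector ignores its input. That event is a failure of all readouts at once, and Condition 1 makes it exponentially rare. The following theorem shows that this fact can be exploited efficiently, even with faulty gates.

**Theorem 1 (Threshold theorem).** Let $P\ne I$ be a Pauli operator of weight $w$.

**(a)** Let $p<1/2$, and let $0<\epsilon\le1$ satisfy
$$\epsilon\ge\max\Big\{3(2p)^n,\ \frac{200\,w\gamma}{1-2p}\Big\}.$$
There is a non-adaptive protocol that estimates $\mathrm{Tr}(\rho P)$ within $\epsilon$, with probability at least $1-\delta$, for every state and every noise obeying Condition 1. It uses
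$$\Big\lceil 8\,(3/\epsilon)^{2+2/\log_2(1/(2p))}\ln(2/\delta)\Big\rceil$$
shots, each with at most $w+\ln(3/\epsilon)/(1-2p)$ Clifford gates.

**(b)** Let $p$ be arbitrary and put $\eta=\min\{p,\gamma/4\}$. No protocol, with any number of shots, can guarantee with probability above $1/2$ an error smaller than
$$\tfrac12\max\big\{\min\{1,(2p)^n\},\ 1-(1-2\eta)^w\big\}.$$

For fixed $p<1/2$, the optimal accuracy is therefore $\Theta(\min\{1,w\gamma+(2p)^n\})$. For $p\ge1/2$ it is at least $1/2$. The proof is in Appendix B.

Bounds on single-qubit error rates alone would not suffice. They allow a detector that outputs white noise with probability $2p$, which leaves an ambiguity of $2p$ for every $n$.

## 3. Fixing the gauge: algorithm and consequences

### 3.1 Signed readout trees

Suppose first that gates are ideal and that we want $s=\mathrm{Tr}(\rho Z_1)$. For every nonempty $T$, a Clifford circuit maps $Z_1$ to $\prod_{i\in T}Z_i$. A twirled measurement of this parity has mean $s\,\mathbb E_q\chi_T$. The empty set would give $s$ itself, but it is not available.

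Choose a function $g$ with $\hat g(\emptyset)=1$. Then
$$-\sum_{T\ne\emptyset}\hat g(T)\,s\,\mathbb E_q\chi_T=s\,(1-\mathbb E_qg).\tag{1}$$
We therefore want $g$ to have mean one under white noise and a small mean under local noise. On $m$ qubits, the simplest choice is
$$g(e)=\prod_{i=1}^m2e_i,\qquad \hat g(T)=(-1)^{|T|},\qquad 0\le\mathbb E_qg\le(2p)^m .\tag{2}$$

> **Running example.** Take two qubits, each misread with probability at most $0.1$ and both with probability at most $0.01$. Measure $Z_1$ directly, then through the second qubit, then through the parity of both. Add the first two means and subtract the third. The result is $s(1-4\Pr[e_1=e_2=1])$. The worst-case bias falls from $0.2$ to $0.04$, whatever the state of the second qubit.

Here $\Lambda(g)=2^m-1$, so a term-by-term estimate would multiply the gate error by $2^m$. To avoid this, we implement all sets $T$ on one circuit layout.

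Take a rooted tree in which every internal node has two children and whose $m\ge2$ leaves are qubits. Let $Q_v$ be the set of leaves below a node $v$, and call the leftmost of them the *port* of $v$. The port of the root is the *target*. Define two-qubit gates
$$C_{00}=C_{10}=I,\qquad C_{01}=\mathrm{SWAP},\qquad C_{11}=\mathrm{CNOT}_{2\to1}.$$
They satisfy
$$C_{aa'}^\dagger\,(Z^a\otimes Z^{a'})\,C_{aa'}=Z^{a\vee a'}\otimes I.\tag{3}$$
For a single-qubit Pauli $\sigma$, define $c(\sigma)=\pm1$ by $\sigma Z\sigma=c(\sigma)Z$.

**Algorithm 1 (One shot of a signed readout tree).**

1. Draw a nonempty set $T$ of leaves with probability $|\hat g(T)|/\Lambda(g)$. Set $a_v=1$ if $T$ meets $Q_v$, and $a_v=0$ otherwise.
2. Draw an independent uniform Pauli $\sigma_u\in\{I,X,Y,Z\}$ for every node $u$ other than the root.
3. Visit the internal nodes, parents before children. At a node with children $u,u'$, request the single two-qubit gate $(\sigma_u\otimes\sigma_{u'})C_{a_ua_{u'}}$ on their ports.
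4. Read $y$ and return
$$Y=-\Lambda(g)\,\mathrm{sgn}\,\hat g(T)\;\chi_T(y)\prod_{u\ne\mathrm{root}}c(\sigma_u)^{a_u}.$$

To state the guarantee, call a multilinear polynomial *positive* if its coefficients are nonnegative. For a function $\varphi$ on bit strings, let $[\varphi]$ be the least value of $B(p,\dots,p)$ over positive polynomials $B$ with $|\varphi|\le B$ on $\{0,1\}^m$.

For a set $F$ of internal nodes, let $\Gamma(F)=\max_Q[g_Q]$. Here $Q$ ranges over all unions, possibly empty, of sets $Q_u$ with $u$ a child of a node in $F$. Put
$$b=\sum_F(36\gamma)^{|F|}\,\Gamma(F).\tag{4}$$

**Lemma 1 (Fault tolerance).** Run $k$ copies of Algorithm 1 on disjoint sets of qubits, with independent random choices, targets $i_1,\dots,i_k$ and outputs $Y_1,\dots,Y_k$. Independently chosen gates may act on the remaining qubits, and the input state $\rho_\xi$ may depend on $\xi$. Under Condition 1,
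$$\big|\mathbb E[Y_1\cdots Y_k]-\mathbb E_\xi\mathrm{Tr}(\rho_\xi Z_{i_1}\cdots Z_{i_k})\big|\le(1+b)^k-1.$$

The proof is in Appendix A. The large weight $\Lambda(g)$ does not appear in the bound. Up to a constant factor, a faulty gate is no worse than erasing the readouts below it. The other readouts continue to suppress its effect.

The simplest tree is a *line*. Its $j$th internal node has leaf $j$ as its left child and acts on qubits $j,j+1$, so only nearest-neighbour gates are needed. Use the function (2), for which $g_Q=\prod_{i\notin Q}2e_i$. If $j$ is the first node of $F$, then $Q\subseteq\{j,\dots,m\}$ and $\Gamma(F)\le(2p)^{j-1}$. Summing over $F$ gives
$$b\le(2p)^m+\frac{36\gamma\,e^{36\gamma m}}{1-2p}.\tag{5}$$

### 3.2 Classical shadows without calibration

Order the qubits uniformly at random and cut the list into $\lfloor n/m\rfloor$ lines of length $m$. On the target of each line, rotate a uniformly random one of $X,Y,Z$ to $Z$. Then run Algorithm 1 with the function (2) on every line. Store the targets, bases and outputs. The observables can be chosen afterwards.

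**Theorem 2 (Shadows with no trusted component).** Let $p<1/2$, $w\ge1$ and $0<\epsilon\le1$, with $\epsilon\ge400w\gamma/(1-2p)$. Let $m\ge2$ be the least integer with $(2p)^m\le\epsilon/(8w)$, and assume $n\ge2wm$. Under Condition 1, a record of
$$O\big((6m\,2^m)^{2w}\,\epsilon^{-2}\,w\log(n/\delta)\big)$$
shots determines all Pauli expectation values of weight at most $w$ within $\epsilon$, with probability at least $1-\delta$.

For fixed $p$ and $w$, the cost is $\mathrm{poly}(1/\epsilon)\log(n/\delta)$. By Theorem 1(b), the restriction on $\epsilon$ is necessary up to a factor depending on $p$.

### 3.3 The detector and unknown channels

A maximally mixed state cannot probe a detector. Like Ref. [1], we therefore need one nonzero coefficient of the state, although its value need not be known.

**Corollary 1 (Detector and channel coefficients).** Assume Condition 1 with $\gamma=0$ and $p<1/2$. Suppose we know a Pauli $P_0\neq I$ with $|\mathrm{Tr}(\rho P_0)|\ge\beta$. Let $0<\epsilon\le1$ and $(2p)^n\le\beta\epsilon/12$. Each of the following can be estimated within $\epsilon$, with probability at least $1-\delta$, from $\mathrm{poly}(1/(\beta\epsilon))\log(2/\delta)$ shots:

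1. Any Fourier coefficient $\hat A(S,T)=2^{-n}\sum_{x,y}A(y|x)\chi_S(x)\chi_T(y)$ of the detector.
2. Any Pauli transfer entry $2^{-n}\mathrm{Tr}(P'\Phi(P))$ of an unknown channel $\Phi$ that can be inserted in the circuit.

These coefficients determine $A$ and $\Phi$. Theorem 2 and Corollary 1 are proved in Appendix C.

## 4. Incorporating prior information: the cost of fixing the gauge

### 4.1 Arbitrary convex priors

Estimators of the form (1) are optimal well beyond local noise. Let $n\ge2$, and let $\mathcal Q$ be a nonempty compact convex set of flip distributions. Allow arbitrary ideal unitaries, chosen adaptively.

Fix a Pauli $P\ne I$. Let $\mathrm{Err}_N(\mathcal Q)$ be the infimum of the errors in $\mathrm{Tr}(\rho P)$ that $N$ shots can guarantee with probability $2/3$, over all states and all detectors with $q\in\mathcal Q$. For $t>0$, define
$$R_{\mathcal Q}(t)=\min_{\hat g(\emptyset)=1}\Big\{\max_{q\in\mathcal Q}|\mathbb E_qg|+t\,\Lambda(g)\Big\}.$$

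**Theorem 3 (Cost of a convex prior).** For every $N\ge1$,
$$\tfrac18R_{\mathcal Q}(N^{-1/2})\le\mathrm{Err}_N(\mathcal Q)\le\sqrt3\,R_{\mathcal Q}(N^{-1/2}).$$
The upper bound is attained by Algorithm 1.

Thus a convex prior fixes the gauge exactly when $R_{\mathcal Q}(t)\to0$ as $t\to0$. Adaptivity and non-Clifford gates improve the error by at most a constant factor. The proof, in Appendix D, follows the classical duality between linear estimators and two-point lower bounds [24, 25].

### 4.2 The optimal cost under local noise

A better choice of $g$ reduces the number of shots in Theorem 1. Lemma 1 shows that the optimal cost for ideal gates can still be reached with faulty ones. Put
$$\kappa(p)=\frac{\pi}{\arccos\frac{p}{1-p}}=2+\frac{4p}{\pi}+O(p^2).$$

**Theorem 4 (Faulty gates do not change the exponent).** Fix $p<1/2$. There are $\epsilon_p,C_p>0$ such that the following holds for $\epsilon\le\epsilon_p$, $n\ge C_p\ln^3(1/\epsilon)$ and every Pauli $P\ne I$ of weight $w$.

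**(a)** Under Condition 1 with $\gamma\le\epsilon/(100w)$, at most $C_p\,\epsilon^{-\kappa(p)}\ln(1/\epsilon)\ln(2/\delta)$ shots estimate $\mathrm{Tr}(\rho P)$ within $\epsilon$ with probability at least $1-\delta$. The readout tree has depth $O(\log\log(1/\epsilon))$.

**(b)** Every protocol achieving error $\epsilon$ with probability $2/3$ needs at least $\frac14(16\epsilon)^{-\kappa(p)}$ shots. This holds even with adaptive ideal unitaries and a promise that $\rho$ is pure.

For example, $\kappa(0.02)\approx2.03$. The proof is in Appendix E. Its complex analysis is the standard two-constants method of analytic extrapolation [25, 26].

## 5. Discussion

The SPAM gauge persists for unrestricted detectors, but locality of the noise reduces it to the scale of the gate errors. This holds for every state, up to readout error rate $1/2$. Since no calibration data are used, the upper bounds in Theorems 1, 2 and 4 also tolerate drift. It is enough that Condition 1 hold in each shot conditionally on the past, with Azuma's inequality replacing Hoeffding's.

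The model has limits. A gate error may depend on the gate requested at its own location, but not on requests elsewhere. The detector may depend on the whole string $x$, but not directly on the circuit. Idle errors are not modelled separately. This is harmless in a complete balanced tree, where no qubit waits between its first gate and its readout, and on a line if each qubit is read after its last gate. The constants are not optimized, and an ordinary repetition code is cheaper when good ancillas are available.

It remains open to close the logarithmic gap in Theorem 4 and to remove $w$ from the exponent of $1/\epsilon$ in Theorem 2.

## Appendix A. Fault tolerance: proof of Lemma 1

For a positive polynomial $B$ in the variables $\gamma_v$ and $e_i$, let $B^*$ be its value at $\gamma_v=\gamma$ and $e_i=p$. Applying Condition 1 to each monomial gives
$$\mathbb E_\xi\max_x\sum_eA_\xi(x+e|x)\,B(\gamma(\xi),e)\le B^*.\tag{6}$$
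A product of positive polynomials in disjoint variables is positive.

**Step 1: one tree in the Heisenberg picture.** Fix $\xi$, a string $x\in\{0,1\}^m$ and a set $T$, possibly empty. Define an operator $W_v$ on $Q_v$ recursively. At a leaf, let
$$W_i=2Z^{a_i}|x_i\rangle\langle x_i|.$$
At an internal node with children $u,u'$, let
$$W_v=\mathbb E_{\sigma_u,\sigma_{u'}}\Big[c(\sigma_u)^{a_u}c(\sigma_{u'})^{a_{u'}}\,\mathcal G_v^\dagger(W_u\otimes W_{u'})\Big].\tag{7}$$
Here $\mathcal G_v$ is the implemented channel. It depends on the random choices only through $a_u,a_{u'},\sigma_u,\sigma_{u'}$.

Write $W_T(x)$ for the operator at the root. Then $2^{-m}W_T(x)$ represents the event that the true outcome is $x$, weighted by $\chi_T(x)\prod_uc(\sigma_u)^{a_u}$. In particular, $\{2^{-m}W_\emptyset(x)\}_x$ is a POVM.

Since $\chi_T(y)=\chi_T(x)\chi_T(e)$, the contribution of $(x,e)$ to the output is represented by $2^{-m}O(x,e)$, where
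$$O(x,e)=-\sum_{T\neq\emptyset}\hat g(T)\chi_T(e)W_T(x)=ZW_\emptyset(x)-D(x,e),$$
$$D(x,e)=\sum_T\hat g(T)\chi_T(e)\,\widetilde W_T(x).$$
In these formulas $Z$ acts on the target, $\widetilde W_\emptyset=ZW_\emptyset$, and $\widetilde W_T=W_T$ for $T\ne\emptyset$.

**Step 2: expansion over faults.** Write each $\mathcal G_v$ as the ideal gate plus a map $\Delta_v$. By linearity, $\widetilde W_T=\sum_F\widetilde W_T^F$, where the term $F$ uses $\Delta_v$ at nodes in $F$ and ideal gates elsewhere.

Fix $F$. Let $W_v$ now denote the operators of this term, and put
$$K_v=\tfrac12\mathrm{Tr}_{\mathrm{port}(v)}(Z^{a_v}W_v),$$
with $Z$ acting on the port. Then $\|K_v\|\le\|W_v\|$, and $K_i=1$ at every leaf. Pauli orthogonality gives
$$\mathbb E_\sigma\,c(\sigma)^{a_v}\sigma W_v\sigma=Z^{a_v}\otimes K_v.$$
Together with (3), this shows that for an internal node $v\notin F$,
$$W_v=Z^{a_v}\otimes I\otimes K_u\otimes K_{u'},\qquad K_v=I\otimes K_u\otimes K_{u'}.\tag{8}$$

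Call the values $a_u$ at the $2|F|$ children of nodes in $F$ the *pattern* of $T$. We claim that $K_v$ depends on $T$ only through the pattern, and that $W_v$ depends only on the pattern and $a_v$. We argue by induction from the leaves.

- At a leaf, the claim is immediate.
- For an internal node $v\notin F$, it follows from (8).
- For $v\in F$, the pattern contains $a_u$ and $a_{u'}$. It therefore determines $W_u$, $W_{u'}$, the distribution of the requested gate, and $a_v=a_u\vee a_{u'}$. Hence it determines $W_v$ and $K_v$.

If the root is in $F$, the pattern also determines whether $T$ is empty. If it is not, (8) gives $\widetilde W_T^F=Z\otimes I\otimes K_u\otimes K_{u'}$ for both empty and nonempty $T$. In either case, $\widetilde W_T^F$ depends on $T$ only through its pattern.

Next let $\mu_v$ be the product of $4\gamma_{v'}$ over the nodes $v'\in F$ at or below $v$. We claim that $\|K_v\|\le\mu_v$ and $\|W_v\|\le2\mu_v$ at every node, and that $\|W_v\|\le\mu_v$ at internal nodes. This holds at leaves, and (8) propagates it through nodes outside $F$. For $v\in F$, duality for the diamond norm gives
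$$\|W_v\|\le\gamma_v\|W_u\|\|W_{u'}\|\le4\gamma_v\mu_u\mu_{u'}=\mu_v.$$
Consequently $\|\widetilde W_T^F\|\le\prod_{v\in F}4\gamma_v$.

**Step 3: summing over $T$.** Group the sets $T$ by pattern. The indicator of a pattern is a product of $2|F|$ factors, each equal to $\mathbf 1[T\cap Q_u=\emptyset]$ or to one minus this quantity. Expanding these products gives, over all patterns, at most $3^{2|F|}$ terms of the form $\pm\mathbf 1[T\cap Q=\emptyset]$. Each $Q$ is one of the unions in the definition of $\Gamma(F)$. Moreover,
$$\sum_T\hat g(T)\chi_T(e)\,\mathbf 1[T\cap Q=\emptyset]=g_Q(e).$$

The term $F$ of $D(x,e)$ therefore has norm at most $\prod_{v\in F}4\gamma_v$ times a sum of at most $9^{|F|}$ functions $|g_Q(e)|$. Bound each of these by a positive polynomial attaining $[g_Q]$, and sum over $F$. We obtain a positive polynomial $B$, independent of $x$, with
$$\|D(x,e)\|\le B(\gamma(\xi),e),\qquad B^*\le b.\tag{9}$$

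**Step 4: several trees.** Let $M(x^0)$ be the POVM for the true outcomes of the qubits outside the $k$ trees, averaged over their random gates. Given $\xi$, the mean of $Y_1\cdots Y_k$ is the expectation in $\rho_\xi$ of
$$\sum_{x,e}A_\xi(x+e|x)\;M(x^0)\otimes\bigotimes_{j=1}^k2^{-m}\big(Z_{i_j}W_\emptyset(x^j)-D_j(x^j,e^j)\big).$$
Expand according to the set $J$ of trees that contribute a factor $D_j$. The term $J=\emptyset$ equals $Z_{i_1}\cdots Z_{i_k}$, because $A_\xi$ is stochastic and POVMs sum to the identity.

For $J\ne\emptyset$, let $x'$ collect the bits outside the trees in $J$. Up to a unitary factor, the term has the form $\sum_{x'}G(x')\otimes M'(x')$. Here $M'$ is a POVM, and $G(x')$ is the uniform average, over the remaining bits of $x$, of
$$\sum_eA_\xi(x+e|x)\bigotimes_{j\in J}D_j(x^j,e^j).$$
Dilating $M'$ to a projective measurement shows that the term has norm at most $\max_{x'}\|G(x')\|$. By (9) and (6), the mean of this norm over $\xi$ is at most $b^{|J|}$. Summing over $J\neq\emptyset$ proves the lemma. ∎

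## Appendix B. Identifiability: proof of Theorem 1

**(a)** Put $r=1-2p$. At most $w$ Clifford gates map $P$ to $Z$ on one qubit. Their noisy versions produce a state $\rho_\xi$ with
$$|\mathbb E_\xi\mathrm{Tr}(\rho_\xi Z)-\mathrm{Tr}(\rho P)|\le w\gamma.$$

Let $m$ be the least integer with $(2p)^m\le\epsilon/3$. Then
$$m\le n,\qquad m\le1+\frac{\ln(3/\epsilon)}r,\qquad 2^m\le2(3/\epsilon)^{1/\log_2(1/(2p))}.$$
If $m=1$, read the target directly, which adds a bias of at most $2p\le\epsilon/3$. Otherwise run Algorithm 1 on a line with the function (2). The assumption on $\gamma$ gives
$$\gamma m\le\frac{\epsilon+\epsilon\ln(3/\epsilon)}{200}\le\frac{2.1}{200},$$
so $36e^{36\gamma m}\le53$. By Lemma 1 and (5), the total bias is at most
$$\epsilon/3+53\gamma/r+w\gamma<2\epsilon/3.$$
Each output is bounded by $2^m$. By Hoeffding's inequality, $18\cdot4^m\epsilon^{-2}\ln(2/\delta)$ shots give a sampling error of at most $\epsilon/3$ with probability at least $1-\delta$. The stated number of shots is at least this large.

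**(b)** We give two pairs of devices. Within each pair, the statistics agree for every circuit. Let $\rho=(I+P)/2^n$.

First put $\alpha=\min\{1,(2p)^n\}$ and use ideal gates. One device prepares $\rho$. Its detector outputs a uniform string with probability $\alpha$ and is otherwise correct. It obeys Condition 1, since $\alpha2^{-|S|}\le p^{|S|}$ for nonempty $S$. The other device prepares $(1-\alpha)\rho+\alpha I/2^n$ and has a perfect detector. Their values of $\langle P\rangle$ differ by $\alpha$.

For the second pair, associate a channel $\mathcal N_i$ with each qubit in the support of $P$. With probability $\eta$, it applies a fixed Pauli that anticommutes with the factor $P_i$.

- One device prepares $\rho$ and applies $\mathcal N_i$ before every operation on qubit $i$, including its readout.
- The other prepares $(\bigotimes_i\mathcal N_i)(\rho)$, applies $\mathcal N_i$ after every gate on qubit $i$, and reads perfectly.

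The two devices apply the same sequence of channels. Their gate errors are at most $4\eta\le\gamma$, and their readout flips are independent with rates at most $p$. Their values of $\langle P\rangle$ are $1$ and $(1-2\eta)^w$.

For either pair, no estimate can be closer than half the gap to both values. This proves the bound. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $P$ have weight $k\le w$. Say that a shot *hits* $P$ if every qubit in its support is a target with the matching basis. Since $n\ge2wm$, this has probability
$$\pi_k=3^{-k}\prod_{j=0}^{k-1}\frac{\lfloor n/m\rfloor-j}{n-j}\ge(6m)^{-k}.$$
On a hit, record the product of the $k$ corresponding outputs divided by $\pi_k$. Otherwise record zero. This variable is bounded by $(6m2^m)^w$.

Condition on an ordering and bases that give a hit. The $k$ relevant basis rotations contribute a bias of at most $w\gamma$. Lemma 1 bounds the remaining bias by $(1+b)^w-1$.

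Put $\epsilon'=\epsilon/w$. We have $m\le2+\ln(8/\epsilon')/(1-2p)$, so $\gamma m\le4.1/400$. Equation (5) then gives $b\le0.26\,\epsilon'$. The total bias is at most
$$e^{0.26\epsilon}-1+\epsilon/400\le\epsilon/3.$$
Hoeffding's inequality and a union bound over at most $(4n)^w$ Paulis finish the proof. ∎

**Proof of Corollary 1.** Estimate $s=\mathrm{Tr}(\rho P_0)$ within $\beta\epsilon/4$ by Theorem 1. For a coefficient $a\in[-1,1]$, an estimate of $sa$ to the same accuracy then gives $a$ within $\epsilon$ by division.

For $\hat A(S,T)$ with $S\ne\emptyset$, map $P_0$ to $\prod_{i\in S}Z_i$. Apply $X^z$ for a uniform string $z$, and record $\chi_S(z)\chi_T(y)$. The string entering the detector is uniform and independent of the string before the flips. Hence the mean is $s\hat A(S,T)$. For $S=\emptyset$, the random flips alone give $\hat A(\emptyset,T)$.

For $\Phi$, entries with $P'=I$ are fixed by trace preservation, so let $P'\neq I$. If $P\ne I$, map $P_0$ to $P$ and apply a uniform $n$-qubit Pauli. Attach the sign $+1$ if that Pauli commutes with $P$, and $-1$ otherwise. The signed average of the resulting states is $sP/2^n$. If $P=I$, the unsigned average is $I/2^n$.

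Now apply $\Phi$, followed by the one-shot estimator for $P'$ from Appendix B. Its bias bound holds for every input state, so it also holds for the signed average. ∎

## Appendix D. Convex priors: proof of Theorem 3

Put $t=N^{-1/2}$ and $R=R_{\mathcal Q}(t)$.

**Upper bound.** Map $P$ to $Z_1$ and run Algorithm 1 on all $n$ qubits with a minimizing $g$. If $\Lambda(g)=0$, output zero. With ideal gates, only $F=\emptyset$ contributes in Appendix A, and $D(x,e)=g(e)Z$. The mean is therefore exactly (1). By Chebyshev's inequality, with probability at least $2/3$ the error is at most
$$|\mathbb E_qg|+\sqrt3\,t\Lambda(g)\le\sqrt3R.$$

**Lower bound.** Let $\mathcal K$ be the convex hull of $\mathcal Q\cup(-\mathcal Q)$. For $\nu\in\mathcal K$, write $\nu_T=\sum_e\nu(e)\chi_T(e)$. Then
$$R=\min_{\hat g(\emptyset)=1}\ \max_{\nu\in\mathcal K,\ |u_T|\le t}\Big\{\nu_\emptyset+\sum_{T\neq\emptyset}\hat g(T)(\nu_T+u_T)\Big\}.$$
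The objective is affine in each argument, and the maximum is over a compact convex set. The minimax theorem gives
$$R=\max\{\nu_\emptyset:\ \nu\in\mathcal K,\ |\nu_T|\le t\text{ for all }T\neq\emptyset\}.$$

Write a maximizer as $\alpha q-(1-\alpha)q'$ with $q,q'\in\mathcal Q$ and $\alpha\in[0,1]$. Put $s=\alpha/4$ and $s'=(1-\alpha)/4$, so that $s-s'=R/4$. Consider the state $\rho_s=(I+sP)/2^n$ with detector $A(y|x)=q(x+y)$, and the corresponding device for $(s',q')$.

For any unitary $U$, the function $h(x)=\langle x|UPU^\dagger|x\rangle$ has mean zero and is bounded by one. The output of the first device has density
$$1+s\sum_{T\neq\emptyset}\hat h(T)\,(\mathbb E_q\chi_T)\,\chi_T(y)$$
relative to the uniform distribution. This density is an average of values of $1+sh$, so it is at least $3/4$. The same holds for the second device.

By Parseval's identity, the $\chi^2$ divergence between the two outputs is at most $\frac43(t/4)^2=1/(12N)$, for every $U$. Relative entropy is bounded by $\chi^2$ divergence. The chain rule therefore bounds the relative entropy between the two adaptive transcripts by $1/12$. By Pinsker's inequality, their total variation distance is below $0.21$.

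It follows that no protocol has error below $R/8$ with probability at least $0.61$ on both devices. This is slightly stronger than the theorem requires. ∎

## Appendix E. Sample complexity: proof of Theorem 4

For $0<a<1$, define
$$\omega_a(z)=\frac{1-a}{1+a}\cdot\frac{1+z}{1-z},\qquad\theta(a)=\arccos\frac{1-a}{1+a}.$$
The map $\omega_a$ takes the unit disc to the right half-plane and $[a,1)$ to $[1,\infty)$. On that half-plane minus $[1,\infty)$, the principal arccosine has real part in $(0,\pi/2)$. Its boundary values on $[1,\infty)$ are $\pm i\,\mathrm{arccosh}\,\omega$.

Put $r=1-2p$, so that $\kappa=\pi/\theta(r)$. Implicit constants below depend only on $p$.

### E.1 The upper bound

**Choice of $g$.** Put $\eta=1/\ln(1/\epsilon)$, $r'=r-2\eta$ and $\theta'=\theta(r')$. Take $\epsilon$ small enough that $r'\ge r/2$. Define $\lambda$ by $e^{\lambda\theta'}=64/\epsilon$, and let
$$H(z)=\cosh\big(\lambda\arccos\omega_{r'}(z)\big).$$
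Since $\cosh$ is even, $H$ extends continuously across $[r',1)$ and is therefore analytic in the disc. It satisfies $|H|\le e^{\lambda\pi/2}$ in the disc and $|H|\le1$ on $[r',1)$. It is real on $(-1,1)$, and it decreases on $(-1,r']$, with $H(0)=\cosh\lambda\theta'$ and $H(r')=1$.

Let $m$ be the least power of two with $m\ge\pi\lambda/\eta^2$, so $m=O(\ln^3(1/\epsilon))$. Use the complete balanced tree on $m$ leaves. Define
$$\tau(e)=\frac1m\sum_i(-1)^{e_i},\qquad h(e)=H\big((1-\eta)\tau(e)\big),\qquad g=h/\hat h(\emptyset).$$
For uniform $e$, we have $\tau\le0$ with probability at least $1/2$. Hence
$$\hat h(\emptyset)\ge\tfrac12(\cosh\lambda\theta'-1)\ge e^{\lambda\theta'}/8.$$
The function $g$ is symmetric, so its Fourier coefficients can be computed from its $m+1$ values.

**Sampling cost.** The Fourier $\ell_1$ norm is submultiplicative and equals one for $\tau$. Write $H(z)=\sum_kH_kz^k$. Cauchy–Schwarz and Parseval give
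$$\sum_T|\hat h(T)|\le\sum_k|H_k|(1-\eta)^k\le\eta^{-1/2}e^{\lambda\pi/2}.$$
Since $\theta'=\theta(r)-O(\eta)$, it follows that
$$\Lambda(g)^2/\epsilon^2=O\big(\eta^{-1}(64/\epsilon)^{\pi/\theta'}\big)=O\big(\epsilon^{-\kappa}\ln(1/\epsilon)\big).\tag{10}$$

**Bias.** Fix $Q$ and put
$$\tau_0=r(1-|Q|/m)-\eta,\qquad M_Q=\max_{\tau_0\le\tau\le1}|H((1-\eta)\tau)|.$$
Then $|h|\le M_Q+e^{\lambda\pi/2}\,\mathbf 1[\tau<\tau_0]$. For every $\zeta>0$,
$$\mathbf 1[\tau<\tau_0]\le \exp\!\big(-\zeta m(1-\tau_0)/2\big)\prod_i\big(1+(\exp\zeta-1)e_i\big).$$
The right side is a positive polynomial. Average it over the bits in $Q$, and evaluate it at $e_i=p$ on the others. The result is the Chernoff bound for independent bits of means $1/2$ and $p$, at a deviation of $m\eta/2$.

For $\zeta=2\eta$, Hoeffding's lemma bounds this value by $e^{-m\eta^2/2}\le e^{-\lambda\pi/2}$. Therefore
$$[g_Q]\le8e^{-\lambda\theta'}(M_Q+1).$$
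For small $\epsilon$, this has three consequences.

1. If $Q=\emptyset$, then $(1-\eta)\tau_0\ge r'$. Thus $M_Q\le1$ and $[g]\le\epsilon/4$.
2. If $|Q|\le m/2$, then $(1-\eta)\tau_0\ge r/4$. The value $\arccos\omega_{r'}(r/4)$ is below $\theta'$ by a positive constant. Thus $[g_Q]=O(\epsilon^c)$ for some $c>0$.
3. For every $Q$, we have $(1-\eta)\tau_0\ge-\eta$. Also $\arccos\omega_{r'}(-\eta)=\theta'+O(\eta)$ and $\lambda\eta=O(1)$. Thus $[g_Q]=O(1)$.

If $F$ is a single node other than the root, the second case applies. If $F$ is the root alone, then either $|Q|\le m/2$, or $Q$ contains all leaves and $g_Q=1$. Larger sets $F$ are covered by the third case. Since $\gamma\le\epsilon/100$ and $m=O(\ln^3(1/\epsilon))$, equation (4) gives
$$b\le\epsilon/4+36\gamma+O(\gamma m\epsilon^c)+O(\gamma^2m^2)\le0.61\epsilon+o(\epsilon).$$

Mapping $P$ to the target adds at most $w\gamma\le\epsilon/100$. The total bias is thus below $3\epsilon/4$ for small $\epsilon$. Hoeffding's inequality and (10) prove part (a).

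### E.2 The lower bound

Let $\mathcal Q$ consist of the distributions with $q(e_i=1\text{ for all }i\in S)\le p^{|S|}$ for every $S$. The two detectors built in Appendix D then obey Condition 1.

Put $t=N^{-1/2}$ and $R=R_{\mathcal Q}(t)$. For a minimizing $g$, let
$$f(z)=\sum_T\hat g(T)z^{|T|},\qquad b_0=\max_{q\in\mathcal Q}|\mathbb E_qg|.$$
Independent flips of rate $(1-z)/2$ belong to $\mathcal Q$ for $z\in[r,1]$, and they give $\mathbb E_qg=f(z)$. Hence $|f|\le b_0\le R$ on $[r,1]$. Taking $z=1$ also gives $1\le b_0+\Lambda(g)$. On the closed disc, therefore,
$$|f|\le1+\Lambda(g)\le b_0+2\Lambda(g)\le2R/t.$$

The function $\frac2\pi\mathrm{Re}\arccos\omega_r(z)$ is bounded and harmonic on the disc minus $[r,1)$. Apart from the point $z=1$, its boundary values are one on the circle and zero on the slit. Its value at zero is $2/\kappa$. The maximum principle for $\log|f|$ gives
$$1=|f(0)|\le R^{1-2/\kappa}(2R/t)^{2/\kappa},\qquad\text{so}\qquad R\ge(4N)^{-1/\kappa}.\tag{11}$$

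It remains to pass to pure states. Suppose a protocol with $N<\frac14(16\epsilon)^{-\kappa}$ shots has error at most $\epsilon$, with probability $2/3$, on every pure state. Put $d=2^n$. Let $\phi$ be a centered complex Gaussian vector with covariance $\rho_s$, and let $\psi=\phi/\|\phi\|$.

For fixed internal randomness, a transcript has probability $\prod_{j=1}^N\mathrm{Tr}(\rho M_j)$, where the operators $M_j\ge0$ depend on the transcript. Marcus's inequality [27] states that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries. Decomposing the $M_j$ into rank-one terms and applying Wick's formula therefore gives
$$\mathbb E\prod_j\langle\phi|M_j|\phi\rangle\ge\prod_j\mathrm{Tr}(\rho_sM_j).$$
Hence every event $\mathcal E$ satisfies
$$\Pr\nolimits_{\rho_s}(\mathcal E)\le\mathbb E\Pr\nolimits_\psi(\mathcal E)+\mathbb E\big|\|\phi\|^{2N}-1\big|.\tag{12}$$

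Since $\|\rho_s\|\le2/d$, Wick's formula also gives
$$1\le\mathbb E\|\phi\|^{2k}\le\prod_{j<k}(1+2j/d)\le e^{k^2/d}.$$
The last term of (12) is thus at most $(e^{4N^2/d}-1)^{1/2}$. Both $\|\phi\|^2$ and $\langle\phi|P|\phi\rangle$ have variance $O(1/d)$. Consequently $|\langle\psi|P|\psi\rangle-s|\le\epsilon$, except with probability $O(1/(d\epsilon^2))$.

These corrections tend to zero with $\epsilon$, because $n\ge C_p\ln^3(1/\epsilon)$. For small $\epsilon$, the protocol therefore has error at most $2\epsilon$ on $\rho_s$ with probability at least $0.61$. The same holds for $\rho_{s'}$.

Appendix D now forces $2\epsilon\ge R/8$. With (11), this gives $N\ge\frac14(16\epsilon)^{-\kappa}$, a contradiction. ∎
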